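# A SHARP RATE OF CONVERGENCE FOR THE DAI–YUAN CONJUGATE GRADIENT METHOD WITH INEXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Yuan method is known to converge under the standard Wolfe conditions. This paper determines how much of the speed of the linear conjugate gradient method it retains without restarts. Let $l_k\in(-1,1)$ be the ratio of the final to the initial slope in the $k$th line search. Suppose that $0,l_1,l_2,\dots$ has finite total variation $V$ and a limit $l\in(-1,1)$. On a strictly convex quadratic with condition number $\kappa$, we prove the Chebyshev rate with $\sqrt\kappa$ multiplied by $(1+V)^2/(1-l^2)$. Thus the line search errors need not be small, and need not tend to zero. For constant $l_k$ this rate is exactly the worst case over all dimensions. For any given $V$ and $l$, no smaller multiplier is valid for all $\kappa$. For uniformly convex functions with Lipschitz Hessian, Wolfe steps with finite $V$ give linear convergence from every starting point, and nearly the rate of the quadratic case from starting points close to the solution.

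**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, rate of convergence, total variation

**AMS subject classifications.** 65K, 90C

## 1. Introduction.

We consider the unconstrained minimization of a smooth function $f$ on $\Re^n$, and write $f_k$ and $g_k$ for its value and gradient at $x_k$. A conjugate gradient method starts with $d_1=-g_1$ and repeats

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k \tag{1.1}$$

until a gradient vanishes. With $y_k=g_{k+1}-g_k$, the Dai–Yuan (DY) method [7] takes

$$\beta_k=\|g_{k+1}\|^2/d_k^Ty_k. \tag{1.2}$$

It was designed for steplengths $\alpha_k>0$ that satisfy only the standard Wolfe conditions

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k>\sigma g_k^Td_k, \tag{1.3}$$

where $0<\delta<\sigma<1$. Dai and Yuan proved that the method then terminates or gives $\liminf\|g_k\|=0$, provided $f$ is bounded below and its gradient is Lipschitz continuous near the initial level set.

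The reason for preferring conjugate gradients to steepest descent, however, is speed. On a strictly convex quadratic whose Hessian has condition number $\kappa$, exact line searches give $\|g_k\|=O(\rho(\sqrt\kappa)^k)$ (see Daniel [8]), where

$$\rho(x)=(x-1)/(x+1). \tag{1.4}$$

The corresponding factor for steepest descent is $\rho(\kappa)$. The classical proof rests on the conjugacy of the directions, which one inexact step can destroy.

Global convergence with inexact line searches has been analyzed by Al-Baali [1], Gilbert and Nocedal [10], Dai [5], Hager and Zhang [13], and Dai and Kou [6], among others. Less is known about rates. The fast local rates of Cohen [3] and Lenard [15] need restarts and asymptotically exact line searches. Crowder and Wolfe [4] and Powell [18] showed that much of the speed can be lost after a nonstandard start, even on quadratics. Greenbaum [12] and Golub and Ye [11] treated rounding errors and inexact preconditioning in the linear method. For general strongly convex functions and exact line searches, Das Gupta, Freund, Sun, and Taylor [9] found that two classical formulas have guarantees no better than that of steepest descent. Karimi and Vavasis [14] obtained the optimal complexity by inserting accelerated gradient steps. We know of no proof of a $\sqrt\kappa$ rate for a classical formula when the line search errors stay large. So it is natural to ask whether the DY method keeps the conjugate gradient rate under the line searches for which it was designed.

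In this paper we show that the answer is governed by the variation of the errors. Define

$$l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad l_0=0,\qquad V_k=\sum_{j=1}^k|l_j-l_{j-1}|. \tag{1.5}$$

On a quadratic, $\alpha_k$ is $1-l_k$ times the exact steplength, and (1.3) says that $2\delta-1\le l_k<\sigma$. Suppose that $V=\lim V_k$ is finite, and let $l=\lim l_k$. We prove that, on every strictly convex quadratic, the DY method with such Wolfe steps satisfies

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\rho(\Theta\sqrt\kappa),\qquad \Theta=\frac{(1+V)^2}{1-l^2}. \tag{1.6}$$

Section 2 gives a conservation law that takes the place of conjugacy. Section 3 proves (1.6), a bound for every $k$, and extensions to nonquadratic functions. Section 4 shows that $\Theta$ is best possible.

## 2. A conserved quadratic form.

Assume that $l_k<1$ for all $k$. Our starting point is the identity of Dai and Yuan [7, (2.6)],

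$$g_{k+1}^Td_{k+1}=\beta_k\,g_k^Td_k, \tag{2.1}$$

which follows from (1.1) and (1.2). By induction it gives $g_k^Td_k<0$ and $\beta_k>0$ as long as the method does not terminate. We normalize the directions by setting

$$w_k=-1/g_k^Td_k,\qquad p_k=w_kd_k,\qquad t_k=\alpha_k/w_k. \tag{2.2}$$

Then $\beta_k=w_k/w_{k+1}$ and $p_1=-g_1/\|g_1\|^2$. With $s_k=x_{k+1}-x_k$, the method becomes

$$s_k=t_kp_k,\qquad p_{k+1}=p_k-w_{k+1}g_{k+1}, \tag{2.3}$$

$$g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=-l_k,\qquad p_k^Ty_k=w_{k+1}\|g_{k+1}\|^2=1-l_k. \tag{2.4}$$

These relations imply

$$\|p_{k+1}\|^2=\|p_k\|^2+(1+l_k)w_{k+1}. \tag{2.5}$$

Let $A$ be symmetric positive definite, let $l$ be a real number, and let $z$ be a real number that is not an eigenvalue of $A$. Put $K=z(A-zI)^{-1}$. For vectors $g,p$ we define a quadratic form in two real variables $r,q$:

$$Q(z;g,p;r,q)=(qg+rp)^TK(qg+rp)+r^2\|p\|^2-(1+l)rq. \tag{2.6}$$

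LEMMA 2.1. *Suppose that $g_{k+1}\ne0$, $As_k=y_k$, and $l=l_k$. Given $r$ and $q$, let*

$$r^+=r-zt_kq,\qquad q^+=q+w_{k+1}r^+. \tag{2.7}$$

*Then*

$$Q(z;g_k,p_k;r,q)=Q(z;g_{k+1},p_k;r^+,q)=Q(z;g_{k+1},p_{k+1};r^+,q^+). \tag{2.8}$$

*Proof.* Let $v=qg_k+rp_k$ and $v^+=qg_{k+1}+r^+p_k$. Then $v^+=v+t_kq(A-zI)p_k$. Since $t_kp_k^TAp_k=1-l$, we have

$$\begin{aligned}(v^+)^TKv^+-v^TKv&=2zt_kq\,(r\|p_k\|^2-q)+(1-l)zt_kq^2-z^2t_k^2q^2\|p_k\|^2\\&=\big(r^2-(r^+)^2\big)\|p_k\|^2+(1+l)(r^+-r)q.\end{aligned}$$

This is the first equality. The second follows from $q^+g_{k+1}+r^+p_{k+1}=v^+$ and (2.5). □

We shall use $Q$ on both sides of the spectrum of $A$. For $0<z<\lambda$, the Cauchy–Schwarz inequality gives $z(X+Y)^2/(\lambda-z)+Y^2\ge zX^2/\lambda$. Hence

$$Q\ge zq^2g^TA^{-1}g-(1+l)rq\qquad\text{if }0<z<\lambda_{\min}(A). \tag{2.9}$$

Since $K=-I-A(zI-A)^{-1}$, we also have, with $v=qg+rp$,

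$$Q=-v^TA(zI-A)^{-1}v-q^2\|g\|^2-(1+l+2g^Tp)rq. \tag{2.10}$$

The matrix $A(zI-A)^{-1}$ is positive definite if $z>\lambda_{\max}(A)$.

## 3. Rate of convergence of the method.

The main estimate needs only the following conditions.

*Assumption* 3.1. (1) $-1<l_k<1$ for all $k$. (2) There are constants $0<\mu\le L$, symmetric matrices $A_k$, and numbers $\eta_k\ge0$ such that

$$A_ks_k=y_k,\qquad \mu I\preceq A_k\preceq LI,\qquad e^{-\eta_{k+1}}A_k\preceq A_{k+1}\preceq e^{\eta_{k+1}}A_k. \tag{3.1}$$

We write $\kappa=L/\mu$ and $W_k=\eta_2+\dots+\eta_k$, with $W_1=0$. For a uniformly convex function one can take for $A_k$ the mean of the Hessian over $[x_k,x_{k+1}]$. For a quadratic this gives $W_k=0$.

The form $Q$ changes when $l$ or $A$ changes. The next lemma shows how to compensate by moving $z$.

LEMMA 3.2. *Let $\mu I\prec A\prec LI$, $|l|<1$, $\Gamma\ge1+|l|$, $g^Tp=-1$, and $\xi,\zeta>0$. Suppose that*

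$$Q(a^2;g,p;a\xi,1)\le0\le Q(b^2;g,p;b\zeta,1),\quad\text{where}\quad a=\frac{\sqrt\mu\,(1+l)}{\Gamma},\quad b=\frac{\sqrt L\,\Gamma}{1-l}. \tag{3.2}$$

*Then* (3.2), *with $a$ and $b$ recomputed, remains true after either of the following replacements:*

(i) *$(l,\Gamma)$ by $(l',\Gamma')$, where $|l'|<1$ and $\Gamma'\ge\Gamma+|l'-l|$;*

(ii) *$(A,\Gamma,\xi,\zeta)$ by $(A',e^{\eta/2}\Gamma,e^{\eta/2}\xi,e^{-\eta/2}\zeta)$, where $\mu I\prec A'\prec LI$ and $e^{-\eta}A\preceq A'\preceq e^{\eta}A$.*

*Proof.* Let $\omega_i^2$, with $\omega_i>0$, be the eigenvalues of $A$. Let $g^{(i)},p^{(i)}$ be the coordinates of $g,p$ in an orthonormal eigenbasis. Partial fractions in (2.6) and (2.10) give

$$\frac{Q(a^2;g,p;a\xi,1)}{a\xi}=\sum_{i,\pm}\frac{a\,(g^{(i)}\pm\xi\omega_ip^{(i)})^2}{2\xi\omega_i(\omega_i\mp a)}-(1+l),$$

$$-\frac{Q(b^2;g,p;b\zeta,1)}{b\zeta}=\sum_{i,\pm}\frac{(g^{(i)}\pm\zeta\omega_ip^{(i)})^2}{2\zeta(b\mp\omega_i)}-(1-l).$$

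On substituting for $a$ and $b$, the two inequalities in (3.2) take the form

$$\sum_{i,\pm}\frac{c_{i\pm}}{\Gamma\mp(1+l)\sqrt\mu/\omega_i}\le1,\qquad \sum_{i,\pm}\frac{c'_{i\pm}}{\Gamma\mp(1-l)\omega_i/\sqrt L}\le1, \tag{3.3}$$

where the numerators are nonnegative and independent of $l$ and $\Gamma$. Because $\sqrt\mu<\omega_i<\sqrt L$, all denominators are positive, and none decreases under replacement (i). This proves (i).

Replacement (ii) leaves $a\xi$ and $b\zeta$ unchanged, so only $K=(A/z-I)^{-1}$ changes. For $z=a^2$ the matrix $A/z\succ I$ does not decrease in the positive semidefinite order, so $K$ does not increase. For $z=b^2$ the matrix $A/z\prec I$ does not increase, so $K$ does not decrease. □

THEOREM 3.3. *Suppose that Assumption* 3.1 *holds for the DY method, and let $\theta_k=\max_{j\le k}(1+V_j)^2/(1-l_j^2)$. Then for every $k\ge1$,*

$$g_{k+1}^TA_k^{-1}g_{k+1}\le(1+V_k)e^{W_k}\,\frac{\|g_1\|^2}{\mu}\prod_{j=2}^k\rho\big(\theta_je^{W_j}\sqrt\kappa\big)^2. \tag{3.4}$$

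*Suppose also that $V=\lim V_k$ and $W=\lim W_k$ are finite and that $l=\lim l_k$ lies in $(-1,1)$. Then for every $\bar\rho>\rho(\Theta e^W\sqrt\kappa)$,*

$$\|g_{k+1}\|\le C\bar\rho^{\,k}\|g_1\|, \tag{3.5}$$

*where $C$ depends only on $\bar\rho$, $\kappa$, and the sequences $\{l_k\}$ and $\{\eta_k\}$.*

*Proof.* Only nonzero gradients need to be considered. By continuity we may enlarge $[\mu,L]$ slightly, so that $\mu I\prec A_k\prec LI$. Put $\Gamma_k=(1+V_k)e^{W_k/2}$, and let $a_k,b_k$ be given by (3.2) with $(l,\Gamma)=(l_k,\Gamma_k)$.

First we construct positive numbers $\xi_k,\zeta_k$ such that (3.2) holds for the data $A_k,l_k,\Gamma_k,g_k,p_k,\xi_k,\zeta_k$. Let

$$\xi_1=\|g_1\|^2/\sqrt\mu,\qquad\zeta_1=\|g_1\|^2/\sqrt L.$$

For $(l,\Gamma)=(0,1)$ both forms in (3.2) vanish, because $g_1+\|g_1\|^2p_1=0$. Lemma 3.2(i) gives the claim for $k=1$.

Assume the claim for $k$, and set

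$$\bar\xi_k=\xi_k-a_kt_k,\qquad\bar\zeta_k=b_kt_k-\zeta_k. \tag{3.6}$$

The first equality in (2.8) yields

$$Q(a_k^2;g_{k+1},p_k;a_k\bar\xi_k,1)\le0\le Q(b_k^2;g_{k+1},p_k;-b_k\bar\zeta_k,1).$$

The left inequality and (2.9) give

$$0<g_{k+1}^TA_k^{-1}g_{k+1}\le(1+l_k)\bar\xi_k/a_k=\Gamma_k\bar\xi_k/\sqrt\mu. \tag{3.7}$$

The right inequality and (2.10), with $g_{k+1}^Tp_k=-l_k$, give $\bar\zeta_k>0$.

Now apply the second equality in (2.8). For $z=a_k^2$, both $r^+$ and $q^+$ are positive. For $z=b_k^2$, relation (2.10) with $g_{k+1}^Tp_{k+1}=-1$ shows that $r^+q^+>0$, since the first two terms of (2.10) cannot both vanish when $r^+\ne0$. Dividing by $(q^+)^2$ in each case, we see that (3.2) holds for $A_k,l_k,\Gamma_k,g_{k+1},p_{k+1}$ and the positive numbers $\xi^+,\zeta^+$ defined by

$$\frac1{\xi^+}=a_kw_{k+1}+\frac1{\bar\xi_k},\qquad\frac1{\zeta^+}=b_kw_{k+1}-\frac1{\bar\zeta_k}. \tag{3.8}$$

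Parts (ii) and (i) of Lemma 3.2, in that order, prove the claim for $k+1$ with

$$\xi_{k+1}=e^{\eta_{k+1}/2}\xi^+,\qquad\zeta_{k+1}=e^{-\eta_{k+1}/2}\zeta^+. \tag{3.9}$$

Next we estimate the quantity

$$E_k=\bar\xi_k+c_k\bar\zeta_k,\qquad\text{where } c_k=1/(\theta_ke^{W_k}\sqrt\kappa).$$

Because $c_k\le a_k/b_k$, (3.6) implies

$$E_k\le\xi_k-c_k\zeta_k. \tag{3.10}$$

Let $\varrho=\rho(1/c_{k+1})$, so that $(1-\varrho)/(1+\varrho)=c_{k+1}$. The Cauchy–Schwarz inequality applied to (3.8) gives

$$\xi^+\le\varrho^2\bar\xi_k+\frac{(1-\varrho)^2}{a_kw_{k+1}},\qquad\zeta^+\ge\frac{(1+\varrho)^2}{b_kw_{k+1}}-\varrho^2\bar\zeta_k. \tag{3.11}$$

Put $c'=e^{-\eta_{k+1}}c_{k+1}$. Since $\theta_{k+1}\ge\theta_k$, we have $c'\le c_k$ and $c'a_k/b_k\ge c'c_k\ge c_{k+1}^2$. The latter inequality says that $(1-\varrho)^2/a_k\le c'(1+\varrho)^2/b_k$. Therefore (3.9)–(3.11) yield

$$E_{k+1}\le e^{\eta_{k+1}/2}(\xi^+-c'\zeta^+)\le e^{\eta_{k+1}/2}\rho(1/c_{k+1})^2E_k. \tag{3.12}$$

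Also $E_1\le\|g_1\|^2/\sqrt\mu$ and $\bar\xi_k\le E_k$. Thus (3.7) and (3.12) prove (3.4).

For (3.5), choose $\theta>\Theta$ with $\rho(\theta e^W\sqrt\kappa)\le\bar\rho$. Choose $m$ such that $(1+V_k)^2/(1-l_k^2)\le\theta$ for $k\ge m$. The proof of (3.12) remains valid for $k\ge m$ when $\theta_k$ is replaced by $\theta$. This replacement multiplies $E_m$ by at most $\max\{1,\theta_m/\theta\}$. Hence (3.7) and (3.12) give (3.5). □

Taking $W_k=0$ and using $\rho(x)\le e^{-2/x}$ for $x\ge1$, we obtain the following result.

COROLLARY 3.4. *Let $f$ be a quadratic with minimum value $f^*$ whose Hessian has its eigenvalues in $[\mu,L]$, $\mu>0$. Let $\bar\sigma=\max\{\sigma,1-2\delta\}$. For any steplengths satisfying* (1.3), *the DY method gives*

$$f_{k+1}-f^*\le(1+V_k)\frac{\|g_1\|^2}{2\mu}\exp\Bigg(-\frac{4(1-\bar\sigma^2)}{\sqrt\kappa}\sum_{j=2}^k\frac1{(1+V_j)^2}\Bigg). \tag{3.13}$$

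*If $V$ is finite, then* (1.6) *holds.*

For smooth uniformly convex functions, no hypothesis on $W_k$ is needed.

THEOREM 3.5. *Let $f$ be uniformly convex with a locally Lipschitz Hessian. Let $x^*$ be its minimizer and $\kappa_*$ the condition number of $\nabla^2f(x^*)$. Suppose that the DY method uses steplengths satisfying* (1.3) *and does not terminate.*

(i) *For any starting point, if $V$ is finite, then $f_k-f(x^*)$ tends to zero Q-linearly.*

(ii) *Given $\bar V,C_0\ge0$ and $\epsilon>0$, there is a neighborhood of $x^*$ with the following property. If $x_1$ lies in it and*

$$V_k\le\bar V+C_0\sum_{j\le k}\|g_j\|\quad\text{for all }k, \tag{3.14}$$

*then $l_k$ has a limit $l\in(-1,1)$, and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho\Big((1+\epsilon)\frac{(1+\bar V)^2}{1-l^2}\sqrt{\kappa_*}\Big). \tag{3.15}$$

*Proof.* Take $x^*=0$ and put $\phi_k=f_k-f(0)$. The iterates stay in a compact convex level set, on which $\mu I\preceq\nabla^2f\preceq LI$, say. There $\|x_k\|$, $\|g_k\|$, and $\sqrt{\phi_k}$ are comparable. Uniform convexity and (1.3) give

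$$\tfrac12\mu\|s_k\|^2\le t_k\le(\phi_k-\phi_{k+1})/\delta. \tag{3.16}$$

The trapezoidal rule on $[x_k,x_{k+1}]$ and on $[0,x_k]$ gives

$$2(\phi_k-\phi_{k+1})=(1+l_k)t_k+O(\|s_k\|^3),\qquad2\phi_k=g_k^Tx_k+O(\phi_k^{3/2}). \tag{3.17}$$

It follows that $1+l_k\ge2\delta-O(\sqrt{\phi_k})$. Hence

$$\delta-1\le l_k<\sigma\quad\text{whenever }\phi_k\text{ is small enough}. \tag{3.18}$$

(i) By [7, Theorem 3.3], $\liminf\|g_k\|=0$, so $\phi_k$ decreases to zero. By [7, (3.6)], there is $c>0$ such that $\phi_k-\phi_{k+1}\ge c(g_k^Td_k)^2/\|d_k\|^2=c/\|p_k\|^2$. It therefore suffices to bound $N_k=\phi_k\|p_k\|^2$.

Let $I_k=2N_k+(1+l_k)x_k^Tp_k$. From (2.3) and (2.5),

$$\begin{aligned}I_{j+1}-I_j={}&\|p_j\|^2\big[(1+l_j)t_j-2(\phi_j-\phi_{j+1})\big]\\&+\big(\|p_{j+1}\|^2-\|p_j\|^2\big)\big[2\phi_{j+1}-g_{j+1}^Tx_{j+1}\big]+(l_{j+1}-l_j)x_{j+1}^Tp_{j+1}.\end{aligned}$$

By (3.16) and (3.17), the two square brackets are $O(\phi_j^{3/2}-\phi_{j+1}^{3/2})$ and $O(\phi_{j+1}^{3/2})$, respectively. Take $m$ so large that (3.18) holds from $m$ on. Then $\|p_j\|$ increases for $j\ge m$. With $N=\max_{m\le j\le k}N_j$, we have

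$$\sum_{j=m}^{k-1}\|p_j\|^2(\phi_j^{3/2}-\phi_{j+1}^{3/2})\le3N\sum_{j=m}^{k-1}\big(\sqrt{\phi_j}-\sqrt{\phi_{j+1}}\big)\le3N\sqrt{\phi_m}.$$

Summation by parts then gives $\sum_{j=m}^{k-1}(\|p_{j+1}\|^2-\|p_j\|^2)\phi_{j+1}^{3/2}\le4N\sqrt{\phi_m}$. Also $x_j^Tp_j=O(\sqrt N)$ for $m\le j\le k$. Consequently

$$2N_k\le I_m+C\sqrt{\phi_m}\,N+C(1+V)\sqrt N,$$

with $C$ independent of $m$ and $k$. Fix $m$ so that $C\sqrt{\phi_m}\le1$. Whenever $N_k=N$, we get $N\le I_m+C(1+V)\sqrt N$. Thus $\{N_k\}$ is bounded.

(ii) Let $x_1$ lie in a fixed level set on which (3.18) holds. Take for $A_k$ the mean Hessian over $[x_k,x_{k+1}]$, and put $\eta_{k+1}=\|A_{k+1}-A_k\|/\mu=O(\sqrt{\phi_k})$. Then Assumption 3.1 holds. With $B_k=\sum_{j\le k}\sqrt{\phi_j}$, we have $W_k\le CB_k$ and $V_k\le\bar V+CB_k$.

If $B_k\le1$, then (3.4) gives $\sqrt{\phi_{j+1}}\le C_1\rho_1^j\sqrt{\phi_1}$ for $j\le k$, and hence $B_{k+1}\le C_2\sqrt{\phi_1}$. Here $C_1$, $C_2$, and $\rho_1<1$ do not depend on $k$, $x_1$, or the steplengths. For small $\phi_1$, induction now gives $B_k\le C_2\sqrt{\phi_1}\le1$ for all $k$. So $W=O(\sqrt{\phi_1})$, $V\le\bar V+O(\sqrt{\phi_1})$, and $l_k$ has a limit in $[\delta-1,\sigma]$. The ratio $L/\mu$ can be made arbitrarily close to $\kappa_*$ by shrinking the level set. Now (3.15) follows from (3.5). □

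## 4. Sharpness of the rate.

Fix $\kappa>1$ and a sequence $\{l_k\}$ in $(-1,1)$. On a quadratic this sequence determines the steplengths. Let $M_k$ be the supremum of $\|g_{k+1}\|/\|g_1\|$ over all dimensions, all Hessians $A$ with eigenvalues in $[1,\kappa]$, and all starting points. Gradients after termination are taken to be zero. If $V<\infty$ and $|l|<1$, then (3.5) gives

$$\limsup_{k\to\infty}M_k^{1/k}\le\rho(\Theta\sqrt\kappa). \tag{4.1}$$

Lower bounds come from the discriminant of (2.6),

$$\Delta(z)=(1+l-2g^TKp)^2-4\,(g^TKg)\,p^T(K+I)p. \tag{4.2}$$

We write $\Delta_k$ when $(g,p,l)=(g_k,p_k,l_k)$. The substitution (2.7) has determinant one. So by Lemma 2.1, a step with $l_k=l$ leaves (4.2) unchanged.

We need two classical facts about a real polynomial $P$ of degree at most $k$ and an interval $J=[z_-,z_+]\subset(0,\infty)$; see [2, section 5.1]. Chebyshev's inequality gives $\max_J|P|\ge\rho(\sqrt{z_+/z_-})^k|P(0)|$. Remez's inequality implies that, if $|P|\le1$ on $J$ outside a set of measure at most $\gamma|J|$ with $\gamma<1$, then $\max_J|P|\le[(1+\sqrt\gamma)/(1-\sqrt\gamma)]^k$.

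LEMMA 4.1. *Let $l_k$ be constant for $k\ge m$, and let $0<z_-\le1$ and $z_+\ge\kappa$. Suppose that some run on a quadratic with eigenvalues in $[1,\kappa]$ has $g_m\ne0$ and $\Delta_m<0$ on $(z_-,1)\cup(\kappa,z_+)$. Then*

$$\liminf_{k\to\infty}M_k^{1/k}\ge\rho\big(\sqrt{z_+/z_-}\big). \tag{4.3}$$

*Proof.* Let $\|g_1\|=1$, and let $\pi$ be the spectral measure of $A$ for the vector $g_1$. We have $g_k=r_k(A)g_1$ and $p_k=-q_k(A)g_1$, where $r_1=q_1=1$ and the polynomials $r_k(z),q_k(z)$ obey (2.7) with

$$t_k=\frac{1-l_k}{\int\lambda q_k^2\,d\pi},\qquad w_{k+1}=\frac{1-l_k}{\int r_{k+1}^2\,d\pi}. \tag{4.4}$$

Note that $r_{k+1}$ has degree at most $k$ and $r_{k+1}(0)=1$.

Replace $\pi$ by $\pi_\epsilon=(1-\epsilon)\pi+\epsilon\pi'$, where $\pi'$ is the uniform probability measure on $[1,\kappa]$. This defines a run in $L^2(\pi_\epsilon)$, with $A$ acting as multiplication by $\lambda$. The run never terminates, and Lemma 2.1 holds for it with the same proof. As $\epsilon\to0$, its $\Delta_m$ tends to the original one, uniformly on compact sets outside $[1,\kappa]$. Given $\gamma\in(0,1)$, we can therefore fix $\epsilon>0$ and a compact set $F\subset J\setminus[1,\kappa]$ such that $\Delta_m<0$ on $F$ and $|J\setminus(F\cup[1,\kappa])|\le\gamma|J|/2$.

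For $z\in F$, both $\Delta_k(z)$ and $Q_k(z)=Q(z;g_k,p_k;r_k(z),q_k(z))$ are independent of $k\ge m$. Completing the square in $q$ gives

$$|\Delta_k(z)|\,r_k(z)^2\le4\,(g_k^TKg_k)\,Q_k(z).$$

Hence $|r_k|\le C\|g_k\|$ on $F$, with $C$ independent of $k$. Moreover, $\epsilon\int r_k^2\,d\pi'\le\|g_k\|^2$. By Markov's inequality, the same bound with a larger $C$ holds on $[1,\kappa]$ outside a set of measure at most $\gamma|J|/2$. The inequalities of Remez and Chebyshev now give

$$C\|g_{k+1}\|\ge\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^k\rho\big(\sqrt{z_+/z_-}\big)^k\qquad(k\ge m).$$

The Gauss quadrature rule for $\pi_\epsilon$ with $k+1$ nodes is exact up to degree $2k+1$, has positive weights, and has its nodes in $[1,\kappa]$. By (4.4) it defines a quadratic problem in $\Re^{k+1}$ with the same $\|g_{k+1}\|$. Thus $M_k\ge\|g_{k+1}\|$, and letting $\gamma\to0$ proves (4.3). □

We shall verify the hypothesis of this lemma in two variables. Let $A=\operatorname{diag}(1,\kappa)$, $g=(g',g'')$, and $p=(p',p'')$, with $g^Tp=-1$. Define

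$$u=-g'p',\qquad h=-g^TA^{-1}p=u+(1-u)/\kappa,$$

$$S=(1+l)^2-4(1+l)h+4\|p\|^2g^TA^{-1}g. \tag{4.5}$$

The poles of $\Delta$ are at most simple, because $(g^TKg)(p^TKp)-(g^TKp)^2=(g'p''-g''p')^2\det K$. Also $\Delta(0)=(1+l)^2$, $\Delta'(0)=(1+l)^2-S$, and $\Delta(\infty)=(1-l)^2$. Therefore

$$(1-z)(\kappa-z)\Delta(z)=(1-l)^2z^2-\big[\kappa S+(1+l)^2\big]z+(1+l)^2\kappa. \tag{4.6}$$

In particular, $S$ is conserved while $l_k$ is constant. Replacing $l$ by $l'$ at fixed $(g,p)$ adds to $S$ the amount

$$(l'-l)(2+l+l'-4h). \tag{4.7}$$

So $S$ can be increased by changing $l_k$ when $h_k$ is at an extreme.

LEMMA 4.2. *For each $\epsilon\in(0,1)$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. If exact line searches are used from a pair $(g,p)$ for which $S>1$ with $l=0$, then the run does not terminate, and each of the inequalities*

$$2h_k-1\ge(1-\epsilon)\sqrt S,\qquad2h_k-1\le-(1-\epsilon)\sqrt S \tag{4.8}$$

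*holds for infinitely many $k$.*

*Proof.* If $g_{k+1}=0$, then $g_k=-t_kAp_k$, and (4.5) gives $S=1$. So the run is infinite. For $l=0$ we can rewrite (4.5) as

$$S=(2u-1)^2+4(g'p'')^2+4\big[(g''p')^2+u(u-1)\big]/\kappa, \tag{4.9}$$

which shows that $\{u_k\}$ is bounded. Put $\nu=\kappa^{-1/2}$ and $\tau_k=(p_k''/p_k')^2\in[0,\infty]$. Since $g_{k+1}^Tp_k=0$, we also have $\tau_k=(g_{k+1}'/g_{k+1}'')^2$. Relations (2.3) and (2.4) give

$$u_{k+1}-u_k=\frac{\tau_k}{1+\tau_k}-\frac1{1+\kappa\tau_k}.$$

The right-hand side is strictly increasing in $\tau_k$ and vanishes at $\nu$.

Suppose that $\tau_k\ge\nu$ for all large $k$, or that $\tau_k<\nu$ for all large $k$. Then $u_k$ is eventually monotone, so it converges and $\tau_k\to\nu$. Since $u_k^2/(1-u_k)^2=\tau_{k-1}/\tau_k$, we get $u_k\to1/2$. Passing to the limit in (4.9) gives $S=2\nu-\nu^2\le1$, a contradiction. Hence $\tau_k$ crosses $\nu$ infinitely often in each direction.

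If $\tau_{k-1}\ge\nu>\tau_k$, then $(g_k'')^2\le(g_k')^2/\nu$ and $(p_k'')^2\le\nu(p_k')^2$. Thus $u_k\ge1/2$, and both $(g_k'p_k'')^2$ and $(g_k''p_k')^2/\kappa$ are at most $\nu u_k^2$. If $\tau_{k-1}<\nu\le\tau_k$, the same conclusions hold with $1-u_k$ in place of $u_k$. In both cases (4.9) gives $S\le X^2+3\nu(1+X)^2$, where $X=|2u_k-1|$. As $S>1$, it follows that

$$X\ge\frac{1-\sqrt{3\nu}}{1+\sqrt{3\nu}}\sqrt S.$$

Since $2h_k-1=(1-1/\kappa)(2u_k-1)+1/\kappa$, the two kinds of crossing give the two inequalities in (4.8) when $\kappa$ is large. □

THEOREM 4.3. *Let $-1<l<1$.*

(i) *If $l_k=l$ for all $k\ge1$, then for every $\kappa>1$,*

$$\lim_{k\to\infty}M_k^{1/k}=\rho\Big(\frac{1+|l|}{1-|l|}\sqrt\kappa\Big)=\frac{\rho(\sqrt\kappa)+|l|}{1+|l|\,\rho(\sqrt\kappa)}. \tag{4.10}$$

(ii) *Let $V>|l|$ and $0<\Theta'<(1+V)^2/(1-l^2)$. For all sufficiently large $\kappa$ and every $\bar\gamma\in(0,1)$, there are an index $m$ and a sequence with total variation at most $V$ such that $0\le l_k\le\bar\gamma$ for $k<m$, $l_k=l$ for $k\ge m$, and*

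$$\liminf_{k\to\infty}M_k^{1/k}\ge\rho(\Theta'\sqrt\kappa). \tag{4.11}$$

*Proof.* (i) The upper bound is (4.1) with $V=|l|$. If $g_1$ is an eigenvector with eigenvalue $\lambda$, then (4.2) gives

$$\Delta_1(z)=\big[(1+l)^2\lambda-(1-l)^2z\big]/(\lambda-z).$$

This is negative strictly between $\lambda$ and $\lambda(1+l)^2/(1-l)^2$. Choose $\lambda=\kappa$ if $l\ge0$ and $\lambda=1$ if $l<0$, and apply Lemma 4.1 with $m=1$.

(ii) Choose $\epsilon\in(0,1/4)$ so small that $T=(1-4\epsilon)(1+V)$ satisfies $T\ge1+|l|$ and $T^2/(1-l^2)\ge\Theta'$. Let $\kappa\ge\kappa_0$, and use $A=\operatorname{diag}(1,\kappa)$.

We insert pulses into a run with exact line searches. A pulse of height $\gamma$ sets $l_k=\gamma$ for $i\le k<j$. It adds $2\gamma$ to the variation, and by (4.7) it adds $4\gamma(h_j-h_i)$ to $S$. Here $h_j$ depends continuously on $\gamma$ and on the pair $(g,p)$ before the pulse.

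Start from $g_1=(1,1)$, for which $S=1$. Since $\tau_1=1>\nu$, an exact step would give $h_2>h_1$. So a small pulse with $i=1$ and $j=2$ produces a value $S_0>1$. We choose its height at most $\bar\gamma$ and its variation at most $\epsilon(V-|l|)$.

The iteration commutes with the scaling $(g,p)\mapsto(cg,p/c)$, which preserves $h$ and $S$. The pairs with $\|g\|=1$, $g^Tp=-1$, and $S_0\le S\le(1+V)^2$ form a compact set. From each such pair, Lemma 4.2 provides later indices $i<j$ with $h_j-h_i\ge(1-\epsilon)\sqrt S$ along the exact run. By continuity, the same indices give

$$h_j-h_i\ge(1-2\epsilon)\sqrt S+\gamma$$

for all nearby pairs and all pulses of sufficiently small height $\gamma$. Such a pulse increases $\sqrt S$ by at least $2\gamma(1-2\epsilon)$. By compactness, there is $\gamma_0\in(0,\bar\gamma]$ such that every height $\gamma\le\gamma_0$ can be used from every pair in the set.

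We apply such pulses, with a common height, until the total variation equals $V-|l|$ or $S$ exceeds $(1+V)^2$. In either case,

$$\sqrt S\ge1+(1-3\epsilon)(V-|l|).$$

Finally, by (4.8) there is a later index $m$ with $l(1-2h_m)\ge(1-\epsilon)|l|\sqrt S$. Set $l_k=l$ for $k\ge m$. By (4.7), the final value of $S$ is

$$S+l^2+2l(1-2h_m)\ge(1-\epsilon)(\sqrt S+|l|)^2\ge T^2.$$

With $S$ now denoting this final value, put $z_-=(1+l)^2/S\le1$ and $z_+=\kappa S/(1-l)^2\ge\kappa$. The right-hand side of (4.6) is strictly convex. It is nonpositive at $z_-$ and $z_+$, because $S\ge(1-l)^2$. Hence $\Delta_m<0$ on $(z_-,1)\cup(\kappa,z_+)$. Since $\sqrt{z_+/z_-}=S\sqrt\kappa/(1-l^2)\ge\Theta'\sqrt\kappa$, Lemma 4.1 gives (4.11). □

## 5. Discussion.

The results separate a systematic error in the line search from a fluctuating one. On a quadratic, making every step 50 percent too long multiplies $\sqrt\kappa$ by only 3 in the worst-case rate. By contrast, Theorem 4.3(ii) with $l=0$ shows that finitely many arbitrarily small errors, followed by exact line searches forever, can multiply it by nearly $(1+V)^2$ when $\kappa$ is large.

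The bound (3.13) is also useful when $V$ is infinite. If $V_k=O(k^\gamma)$ with $0\le\gamma<1/2$, then $f_k-f^*=O(\exp(-ck^{1-2\gamma}))$ for some $c>0$. In addition, any line search with $|l_j|\le1/(2k)$ for $j\le k$ has $\theta_k\le4$. So an accuracy of order $1/k$ preserves the accelerated bound on quadratics for $k$ iterations, whatever the pattern of the errors.

Condition (3.14) covers steplengths that need no one-dimensional minimization. For example, the step $\alpha_k=-\omega\,g_k^Td_k/d_k^T\nabla^2f(x_k)d_k$ gives $l_k=1-\omega+O(\|g_k\|)$. It satisfies (1.3) near $x^*$ if $1-\sigma<\omega<2(1-\delta)$, and then (3.15) applies with $\bar V=|1-\omega|$ and $l=1-\omega$.

Formula (1.2) enters through (2.4): the two quantities $p_k^Ty_k$ and $w_{k+1}\|g_{k+1}\|^2$ are equal for every steplength. This is why both halves of an iteration preserve the same form $Q$. Two ingredients of the proofs have precedents. For exact line searches on a quadratic, (3.6) and (3.8) are equivalent to the recurrences for the Gauss–Radau error bounds of the linear method; see Meurant and Tichý [16]. The conserved function (4.2) is analogous to the generating functions for the integrals of the ellipsoidal billiard and the discrete Neumann system; see Moser and Veselov [17].

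Some limits of the results should be noted. The Wolfe conditions alone do not bound $V$, and Theorem 4.3(ii) shows that the dependence on $V$ cannot be removed. The lower bounds allow the dimension to grow with $k$, as in the classical sharpness of the Chebyshev bound. For nonquadratic functions, the accelerated rate in Theorem 3.5 is local, while the global linear factor may depend on the starting point and the steplengths.
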